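# Robust games with a continuum of types: undecidability, and existence with uninformative signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust games of Aghassi and Bertsimas, the players know only a set of possible payoff matrices and type profiles, and maximize worst-case expected payoff. We show that the existence of an equilibrium can be independent of the axioms of set theory, even when this set is a convex polytope with rational vertices. We construct such a game, with eight players, two actions each and payoffs in $[-3,3]$, that has a pure equilibrium if the continuum hypothesis holds and no $1/256$-equilibrium if it fails. The construction encodes every $\Sigma^2_1$ sentence, and it also yields independence when strategies must be Borel. In particular, the existence theorem stated by Aghassi and Bertsimas for arbitrary type spaces is false. We then prove a replacement. Every robust game with finitely many players and actions and bounded payoffs has an $\varepsilon$-equilibrium, for every $\varepsilon>0$, once the players receive suitable correlated, finite-valued signals that rule out no payoff matrix and no type profile. For polytopes, signals with possibly infinitely many values give an exact equilibrium.

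**Key words.** Robust games – Private information – Equilibrium existence – Continuum hypothesis – Correlated equilibrium

## 1. Introduction

### 1.1. Robust games with finitely many types

Aghassi and Bertsimas [1] proposed a distribution-free model of games with incomplete information. The common prior distribution is replaced by a common prior *set*, and each player optimizes against the worst case that is consistent with his type. The appeal of the resulting robust-optimization equilibrium rests on two promises: that it always exists, and that polyhedral uncertainty makes it computable.

For finite type spaces, [1] keeps both promises. Related existence theorems, again for finitely many types, were given by Hyafil and Boutilier [14] for minimax regret, and by Gopalkrishnan and Varma [10] for worst-case players on finite Kripke structures.

### 1.2. Robust games with infinitely many types

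In most applications a type is a cost, a demand or a valuation, and so varies continuously. The standard model in robust optimization would then take the prior set to be a polytope. Theorem 8 of [1] asserts existence for arbitrary type spaces, but the computation method of [1] does not reach this case. Hyafil and Boutilier left continuous type spaces open for their criterion.

For Bayesian games, Milgrom and Weber [18] proved existence when the prior is absolutely continuous with respect to the product of its marginals. Without that assumption, measurable equilibria can fail to exist, even approximately [12, 13, 23, 24]. We ask what can be guaranteed for robust games.

### 1.3. Contributions and structure of the paper

Section 2 reviews the model. Our contributions are the following.

1. In Sections 3 and 4, we convert any existential second-order sentence about the ordered unit interval with addition into a robust game with eight players and two actions each. The prior set is a rational convex polytope, and each player knows his own payoffs. The game has a pure equilibrium if the sentence is true, and no $1/256$-equilibrium if it is false (Theorem 1).

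2. In Section 5, we obtain one such game in which existence is equivalent to the continuum hypothesis (Theorem 2). We show that the existence problem for rational polytopes is $\Sigma^2_1$-complete, and that restricting the players to Borel strategies does not remove the dependence on set theory (Theorem 3). Hence no algorithm can decide existence, exactly or approximately. Each of our games has a Bayesian equilibrium under the uniform prior on the same polytope.

3. In Section 6, we restore existence by enlarging the type space without changing anyone's beliefs about payoffs or about the original types. With such uninformative signals, every robust game with bounded payoffs has $\varepsilon$-equilibria, whatever its type spaces (Theorem 4). Exact equilibria exist under compactness and continuity assumptions that all polytopes satisfy (Theorem 5). For finitely many types, polyhedral payoff uncertainty, and fixed numbers of players and actions, the proof gives a polynomial-time algorithm (Corollary 1).

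### 1.4. Notation

Polytopes are convex and bounded, and $e_k$ denotes a unit vector. We work in ZFC, the usual axioms of set theory, and write CH for the continuum hypothesis. For the standard facts of set theory that we use, see Jech [15].

## 2. Review of robust games with private information

We follow Section 7 of [1]. There are $N$ players, each with finitely many actions. Player $i$ has a simplex $S_i$ of mixed strategies and a set $\Theta_i$ of types. His expected payoff under the payoff matrix $P$ and the mixed profile $x\in S=\prod_j S_j$ is $\pi_i(P;x)$.

A *robust game* is given by a prior set $V$ of pairs $(P,\theta)$, with $\theta\in\prod_j\Theta_j$. The matrices occurring in $V$ form a bounded set, and every type occurs in $V$. Let

$$
\begin{aligned}
T&=\{\theta : (P,\theta)\in V \text{ for some } P\},\\
T_i(\theta_i)&=\{\theta'\in T:\theta'_i=\theta_i\},\\
f_i(\theta;x)&=\inf\{\pi_i(P;x):(P,\theta)\in V\}.
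\end{aligned}
$$

A strategy of player $i$ is any map $\sigma^i:\Theta_i\to S_i$. The worst-case payoff of type $\theta_i$ from playing $y\in S_i$ against $\sigma$ is

$$
\tau_i(\theta_i;\sigma,y)=\inf_{\theta'\in T_i(\theta_i)} f_i\big(\theta';\sigma^{-i}(\theta'_{-i}),y\big).
$$

**Definition 1.** A profile $\sigma$ is an *$\varepsilon$-equilibrium* if
$$\tau_i(\theta_i;\sigma,\sigma^i(\theta_i))\ge\tau_i(\theta_i;\sigma,y)-\varepsilon$$
for all $i$, $\theta_i\in\Theta_i$ and $y\in S_i$. An *equilibrium* is a $0$-equilibrium.

**Definition 2.** A robust game is *polyhedral* if the types are vectors and $V$ is a polytope. It is *rational* if, in addition, the vertices of $V$ are rational.

The proof of Theorem 8 in [1] applies a fixed point theorem to the set of strategy profiles, which it takes to be compact in the supremum norm. That set is not compact when some $\Theta_i$ is infinite. It is compact in the product topology, but there $\tau_i$ need not be continuous. The results of [1] for finite type spaces are unaffected.

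## 3. A polyhedral normal form for sentences

### 3.1. Precedents for undecidability

Undecidable questions about games have been found before. Prasad [20] obtained undecidability in games with infinite strategy sets. Determinacy of games of infinite length is a classical subject of set theory [15]. Fey [7] showed that a statement about paradoxical zero-sum games is independent of ZFC. Forms of CH appear in hat-guessing problems [11] and in learning theory [3]. Our setting differs in that the game is played once, with two actions per player, and is specified by finitely many rational numbers.

Several of our devices are also borrowed. Players have been used to enforce coloring rules in Bayesian games [12, 23, 24], and as threshold gates in complexity theory [4]. Section 4 uses an infection argument like that of Rubinstein's electronic mail game [21], and a discontinuity of the kind that Peleg [19] exploited with infinitely many players. It combines polytopes by the convex hull formulation of disjunctive programming [2]. The main difficulty is to make these devices work on a *convex* prior set, which contains many unintended type profiles.

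### 3.2. Formalization

An *interval sentence* is a first-order sentence whose variables range over $[0,1]$. Its atomic formulas are linear inequalities with rational coefficients, and predicate symbols applied to variables. It is *satisfiable* if the predicates can be interpreted, as arbitrary subsets of unit cubes, so as to make it true.

**Definition 3.** A *clause* consists of a nonempty rational polytope $Q$ of triples $(u,p^1,p^2)\in([0,1]^n)^3$ and two values $s_1,s_2\in\{0,1\}$. A function $R:[0,1]^n\to\{0,1\}$ *satisfies* the clause if, for every $u$ that is the first component of a point of $Q$, there is a point $(u,p^1,p^2)\in Q$ with
$$R(p^1)=s_1\quad\text{or}\quad R(p^2)=s_2.$$
A *clause system* is a finite list of clauses with the same $n$. A *solution* is a function that satisfies all of them.

The following reduction names every subformula, in the manner of Tseitin [25].

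**Lemma 1.** *From an interval sentence $\psi$, one can compute a clause system that has a solution if and only if $\psi$ is satisfiable.*

*Proof.* We may use several unknown predicates. Indeed, for $n$ large, the $j$th of $J$ predicates can be stored in $R$ at the points $(j/J,\,\cdot\,,0,\dots,0)$.

By a literal we mean a predicate, or its negation, evaluated at rational affine functions with values in $[0,1]$. Let $K$ be a rational polytope in a unit cube, and let $L_1,L_2$ be literals in the variables $(u,w)$. The requirement

> for every $u\in K$ there is $w\in[0,1]$ such that $L_1$ or $L_2$ holds

is a clause, whose polytope is an affine image of $K\times[0,1]$. It is discarded if $K$ is empty. The literals may coincide, and need not involve $w$. In particular, an implication between two literals is allowed.

First introduce a predicate $\mathrm{Pos}$, with the clauses
$$\mathrm{Pos}(t)\ \ (t\ge 1/2),\qquad \mathrm{Pos}(t)\to\mathrm{Pos}(t/2),\qquad \neg\mathrm{Pos}(0).$$
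Their unique solution is $\mathrm{Pos}=(0,1]$.

Push all negations in $\psi$ down to the atomic formulas. Let $x=(x_1,\dots,x_r)$ list the variables of $\psi$, and scale each inequality so that it reads $\ell(x)>0$ or $\ell(x)\ge0$, with $|\ell|\le1$ on $[0,1]^r$. For each occurrence of a subformula $\chi$, introduce a predicate $Y_\chi$ on $[0,1]^r$, with the clauses below. Variables not marked by $\exists$ are quantified universally, and $x[j{:=}w]$ is $x$ with $x_j$ replaced by $w$.

| $\chi$ | Clauses |
|---|---|
| a predicate or its negation | $Y_\chi(x)\to\chi(x)$ |
| $\ell(x)>0$ | $\neg Y_\chi(x)$, for $\ell(x)\le0$ |
| $\ell(x)\ge0$ | $Y_\chi(x)\to\neg\mathrm{Pos}(-\ell(x))$, for $\ell(x)\le0$ |
| $\chi_1\wedge\chi_2$ | $Y_\chi(x)\to Y_{\chi_1}(x)$; $\ Y_\chi(x)\to Y_{\chi_2}(x)$ |
| $\chi_1\vee\chi_2$ | $\exists w\,[Y_\chi(x)\to Z_\chi(x,w)]$; $\ Z_\chi(x,w)\to Y_{\chi_1}(x)$, for $w\le\frac12$; $\ Z_\chi(x,w)\to Y_{\chi_2}(x)$, for $w\ge\frac12$ |
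| $\forall x_j\,\chi_1$ | $Y_\chi(x)\to Y_{\chi_1}(x[j{:=}w])$ |
| $\exists x_j\,\chi_1$ | $\exists w\,[Y_\chi(x)\to Y_{\chi_1}(x[j{:=}w])]$ |

Here $Z_\chi$ is a further new predicate. Finally, add the clause $Y_\psi(x)$.

In any solution, induction on $\chi$ shows that $Y_\chi(x)$ implies $\chi(x)$. So $\psi$ is true under the interpretation that the solution provides.

Conversely, given an interpretation making $\psi$ true, let $Y_\chi$ be the truth set of $\chi$. For a disjunction, let
$$Z_\chi=(Y_{\chi_1}\times\{0\})\cup(Y_{\chi_2}\times\{1\}).$$
Then every clause holds. □

## 4. A robust game that tests a clause system

Having reduced sentences to clauses, we now build a game whose equilibria must contain a solution.

### 4.1. Construction

Let the clauses be $(Q_k,s^k_1,s^k_2)$, $k=1,\dots,m$. We may assume that one of them is $\big(([0,1]^n)^3,0,1\big)$, since every function satisfies that clause. Let
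$$Q_0=\{(p,p,p):p\in[0,1]^n\}.$$

Let $\Pi$ be the polytope of all $(\lambda,u,p^1,p^2,z_1,z_2)$ such that

$$
(\lambda,u,p^1,p^2)\in\operatorname{conv}\bigcup_{k=0}^m\{e_k\}\times Q_k,
\qquad 0\le z_j\le1-\lambda_k\quad\text{for all } j,k.
$$

Thus $\lambda$ lies in a simplex, and there are two cases.

- If $\lambda=e_k$, then $(u,p^1,p^2)$ ranges over $Q_k$, and $z_1=z_2=0$.
- If $\lambda$ is not a vertex, then $z_1$ and $z_2$ range independently over an interval $[0,\mu]$ with $\mu>0$, whatever $(u,p^1,p^2)$ is.

Next, let
$$
\Lambda=\{(a,b,c,d)\in[0,1]^4:\ b\le c,\ \ b\le a\le2c,\ \ b\le d\le4c\}.
$$
The set of type profiles is $T=\Pi\times\Lambda$.

For $y_1,y_2\in\{0,1\}$, define
$$
h_0(y_1,y_2)=\mathbf 1[y_1\ne y_2],\qquad
h_k(y_1,y_2)=\mathbf 1[y_1\ne s^k_1\text{ and }y_2\ne s^k_2]-\tfrac12\quad(k\ge1).
$$
Extend these functions to $[0,1]^2$ by taking expectations over independent actions.

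There are eight players, each with actions $0$ and $1$. Action $0$ always pays $0$. The payoffs of action $1$ are listed below, where a player's name stands for his action.

| Player | Type | Payoff of action 1 |
|---|---|---|
| $G_1$ | $(p^1,z_1)$ | $0$ |
| $G_2$ | $(p^2,z_2)$ | $0$ |
| $X$ | $(\lambda,u)$ | $\sum_k\lambda_k h_k(G_1,G_2)$ |
| $A$ | $a$ | $\frac12-B$ |
| $B$ | $b$ | $\frac12+2b-C-HX$ |
| $C$ | $c$ | $A-\frac12$ |
| $D$ | $d$ | $\frac14-B$ |
| $H$ | a single type | $\frac45-C+D$ |

All payoffs lie in $[-3,3]$. Each player's payoffs are affine in his own type and do not depend on the other types. The prior set $V$ is the graph of this affine map over $T$, so the game is rational polyhedral.

The players $G_1$ and $G_2$ propose a solution, and $X$ objects, by playing $1$, if it is wrong. The other five players cannot reach an equilibrium once some type of $X$ objects.

### 4.2. Analysis

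We identify a strategy with the probability of action $1$, and write $A(a)$, $B(b)$, and so on. The *gain* of a type is the infimum of the expected payoff of action $1$ over the profiles that he considers possible. A type with gain $g$ who plays $y\in[0,1]$ has worst-case payoff $yg$.

Set $\delta=1/32$. In a $1/256$-equilibrium, every type therefore obeys the rule

$$
g\ge\tfrac18\ \Longrightarrow\ y\ge1-\delta,
\qquad
g\le-\tfrac18\ \Longrightarrow\ y\le\delta. \tag{1}
$$

Let $\beta(t)=\sup_{b\le t}B(b)$, and let $\bar X$ be the supremum of $X$ over all his types. The gains of the last five players are

$$
\begin{aligned}
A(a)&:\quad \tfrac12-\beta(a),\\
D(d)&:\quad \tfrac14-\beta(d),\\
C(c)&:\quad \inf_{a\le 2c}A(a)-\tfrac12,\\
B(b)&:\quad \tfrac12+2b-\sup_{c\ge b}C(c)-H\bar X,\\
H&:\quad \inf_{d\le4c}\big(\tfrac45-C(c)+D(d)\big),
\end{aligned} \tag{2}
$$

with all variables in $[0,1]$. To see that these ranges are exact, complete the relevant pair of coordinates to a point of $\Lambda$. In the five lines, respectively, take $c=d=1$; $a=c=1$; $b=d=0$; $a=d=b$; and $a=b=0$.

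**Lemma 2.** *If the clause system has a solution $R$, then the game has a pure equilibrium. This equilibrium is Borel if $R$ is.*

*Proof.* For $j=1,2$, let $G_j(p,0)=R(p)$. For $z>0$, let $G_j(p,z)$ be $1$ if $z$ is rational and $0$ otherwise. Let $X,A,C,D$ always play $0$, and let $B,H$ always play $1$.

The players $G_1,G_2$ are indifferent. By (2), the gains of $A,C,D$ are negative, and those of $B,H$ are positive. It remains to show that every type $(\lambda,u)$ of $X$ has gain at most $0$.

If $\lambda=e_0$, then $G_1$ and $G_2$ both play $R(u)$, and the gain is $0$. If $\lambda=e_k$ with $k\ge1$, the gain is $-\frac12$, because $R$ satisfies clause $k$.

Suppose that $\lambda$ is not a vertex. By varying $z_1$ and $z_2$, this type considers possible both that $G_1=G_2=0$ and that $G_1=G_2=1$. For every $k$ we have $h_k(0,0)+h_k(1,1)\le0$. So in one of these two cases, action $1$ pays at most $0$. □

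**Lemma 3.** *If the clause system has no solution, then $\bar X\ge1-\delta$ in every $1/256$-equilibrium.*

*Proof.* Suppose not. By (1), every type of $X$ has gain less than $\frac18$.

Fix $p\in[0,1]^n$, and put $y_j=G_j(p,0)$. The gain of the type $(e_0,p)$ is
$$h_0(y_1,y_2)=y_1(1-y_2)+(1-y_1)y_2<\tfrac18.$$
For each $j$, this expression is a convex combination of $y_j$ and $1-y_j$. So each $y_j$ is within $\frac18$ of $0$ or of $1$. Both are near the same endpoint, since otherwise $h_0(y_1,y_2)\ge(7/8)^2$. Call that endpoint $R(p)$.

The function $R$ violates some clause $k\ge1$ at some $u$. In every profile that the type $(e_k,u)$ considers possible, we have $z_1=z_2=0$, $R(p^1)\ne s^k_1$ and $R(p^2)\ne s^k_2$. His gain is thus at least $(7/8)^2-\frac12>\frac18$, a contradiction. □

**Lemma 4.** *No $1/256$-equilibrium has $\bar X\ge1-\delta$.*

*Proof.* Suppose that one does. We use (1) and (2) throughout. The type $b=1$ has gain at least $\frac12$, so $\beta(1)\ge1-\delta$.

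*Case 1: $\beta(t)>\frac38$ for every $t>0$.*

We first claim that $C(c)<\frac23$ for every $c>0$. Otherwise, for such a $c$, every type $b\le\min\{c,\frac1{48}\}$ has gain at most
$$\tfrac12+\tfrac1{24}-\tfrac23=-\tfrac18.$$
Then $\beta(\min\{c,\frac1{48}\})\le\delta$, contrary to the case assumption.

At $c=0$, the constraint $d\le4c$ forces $d=0$. If $C(0)\ge\frac23$, then $B(0)\le\delta$, and hence $D(0)\ge1-\delta$.

It follows that $C(c)-D(d)\le\frac23$ whenever $d\le4c$. So $H$ has gain at least $\frac2{15}>\frac18$, and $H\ge1-\delta$. Every type $b\le\frac18$ then has gain at most
$$\tfrac34-(1-\delta)^2<-\tfrac18.$$
Thus $\beta(\frac18)\le\delta$, a contradiction.

*Case 2: $\beta(t)\le\frac38$ for some $t>0$.*

Since $\beta(1)>\frac38$, by repeatedly doubling $t$ we may assume that $\beta(t')>\frac38$, where $t'=\min\{1,2t\}$. Then $D(t')\le\delta$. Also $A(a)\ge1-\delta$ for all $a\le t$, so $C(t/2)\ge1-\delta$.

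The pair $(c,d)=(t/2,t')$ satisfies $d\le4c$. Hence $H$ has gain at most $-\frac15+2\delta<-\frac18$, and $H\le\delta$.

Now suppose that $\beta(s)\ge1-\delta$ for some $s\in(0,1]$. Then $A(s)\le\delta$, and therefore $C(c)\le\delta$ for every $c\ge s/2$. The type $b=s/2$ has gain at least $\frac12-2\delta>\frac18$, so $\beta(s/2)\ge1-\delta$.

Starting from $s=1$, we obtain $\beta(2^{-j})\ge1-\delta$ for all $j$. Since $\beta$ is nondecreasing, this contradicts $\beta(t)\le\frac38$. □

Lemmas 1–4 together prove our first main result.

**Theorem 1 (Sentences as Polyhedral Robust Games).** *From an interval sentence $\psi$, one can compute a rational polyhedral robust game $\Gamma_\psi$ with eight players, two actions each and payoffs in $[-3,3]$, in which each player's payoffs are determined by his own type, such that:*

1. *if $\psi$ is satisfiable, then $\Gamma_\psi$ has a pure equilibrium;*
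2. *if $\psi$ is not satisfiable, then $\Gamma_\psi$ has no $1/256$-equilibrium.*

*Remark.* Any unsatisfiable $\psi$ gives a counterexample to Theorem 8 of [1]. A smaller one is obtained by deleting $G_1,G_2,X$ and replacing $HX$ by $H$. By the proof of Lemma 4, this five-player game on $\Lambda$ has no $1/256$-equilibrium.

*Remark.* The dichotomy does not depend on exact ties. Changing each payoff by at most $1/1024$, with $T$ fixed, changes the benefit of any deviation by at most $1/512$. The perturbed game therefore has a $1/512$-equilibrium if and only if $\psi$ is satisfiable.

*Remark.* Because one $Q_k$ is the whole cube, $T$ has the same dimension as $\prod_i\Theta_i$. The uniform distribution on $T$ is thus absolutely continuous with respect to the product of its marginals. By [18], the Bayesian game with this prior has an equilibrium, for every $\psi$.

## 5. Undecidability of equilibrium existence

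### 5.1. The continuum hypothesis

We code the natural number $j$ by $2^{-j}$. The set of codes is the unique predicate $\mathrm{Nat}$ satisfying the universal interval sentences

$$
\neg\mathrm{Nat}(0),\qquad
t>\tfrac12\to(\mathrm{Nat}(t)\leftrightarrow t=1),\qquad
s=2t\to(\mathrm{Nat}(t)\leftrightarrow\mathrm{Nat}(s)). \tag{3}
$$

Here and below, a constant or an affine term used as an argument abbreviates a universally quantified variable that is constrained to equal it.

**Theorem 2 (Independence of Equilibrium Existence).** *There is a game as in Theorem 1 that has a pure equilibrium if CH holds, and no $1/256$-equilibrium if CH fails. Hence, if ZFC is consistent, it neither proves nor refutes that this game has an equilibrium.*

*Proof.* We use a form of CH due to Sierpiński [22]. Let $\psi$ be the conjunction of (3) with

$$
\begin{aligned}
&\forall x,t,y,y'\ \ \big(\mathrm{List}(x,t,y)\wedge\mathrm{List}(x,t,y')\to y=y'\big),\\
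&\forall x,y\ \exists t\ \ \big(\mathrm{Nat}(t)\wedge(\mathrm{List}(x,t,y)\vee\mathrm{List}(y,t,x))\big).
\end{aligned}
$$

This sentence is satisfiable if and only if there are countable sets $L_x\subseteq[0,1]$ such that, for all $x$ and $y$, either $y\in L_x$ or $x\in L_y$.

If CH holds, well-order $[0,1]$ in type $\omega_1$, and let $L_x$ consist of $x$ and its predecessors.

Suppose instead that CH fails and that such sets exist. Choose $J\subseteq[0,1]$ of cardinality $\aleph_1$. The set $\bigcup_{x\in J}L_x$ has cardinality at most $\aleph_1$, so it omits some $y\in[0,1]$. Then $J\subseteq L_y$, which is impossible.

Thus $\psi$ is satisfiable exactly when CH holds. Apply Theorem 1. The last assertion follows from the theorems of Gödel and Cohen that CH is independent of ZFC [15]. □

### 5.2. Complexity, and Borel strategies

A $\Sigma^2_1$ sentence has the form $\exists\mathcal X\,\varphi$. Here $\mathcal X$ ranges over families of subsets of $\mathbb N$, and $\varphi$ is a formula of arithmetic that may quantify over numbers and over subsets of $\mathbb N$.

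A $\Sigma^1_3$ sentence has the form $\exists I_1\forall I_2\exists I_3\,\varphi$. Here the $I_j$ range over subsets of $\mathbb N$, and $\varphi$ quantifies only over numbers.

**Theorem 3 (Complexity of Equilibrium Existence).**

1. *From a $\Sigma^2_1$ sentence, one can compute a game as in Theorem 1 that has a pure equilibrium if the sentence is true, and no $1/256$-equilibrium if it is false. Existence of an equilibrium in rational polyhedral games is $\Sigma^2_1$-complete under many-one reductions.*
2. *For a $\Sigma^1_3$ sentence, the game can be chosen so that the equilibrium in the first case is Borel.*

*Proof.* We first extend (3) by universal sentences that define arithmetic.

For addition and multiplication of codes, introduce two ternary predicates. Require each to be functional in its last argument and to obey the base and successor clauses of the usual recursion, with zero coded by $1$ and successor by halving. By induction, these requirements determine both predicates on the codes.

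To code sets, let $F(x)$ be the fractional part of $3x$. The relation $x'=F(x)$ is a Boolean combination of linear inequalities. Require

$$
\mathrm{In}(1,x)\leftrightarrow x<\tfrac13,\qquad
\mathrm{Nat}(t)\wedge x'=F(x)\ \to\ \big(\mathrm{In}(t/2,x)\leftrightarrow\mathrm{In}(t,x')\big).
$$

Then $\mathrm{In}(2^{-j},x)$ holds exactly when $F^j(x)<\frac13$. We say that $x$ codes the set of such $j$. Every subset of $\mathbb N$ has a code, with ternary digits $0$ and $1$.

Now translate a $\Sigma^2_1$ sentence as follows. Restrict number quantifiers to $\mathrm{Nat}$, and let set quantifiers range over $[0,1]$. Replace $\mathcal X$ by a unary predicate, required to agree on any two codes of the same set. The conjunction $\psi$ of this translation with the defining sentences is satisfiable if and only if the original sentence is true. Apply Theorem 1.

For the converse reduction, a strategy profile of a rational polyhedral game can be coded by a set of reals. Given that set, the condition in Definition 1 quantifies only over reals. So the existence of an equilibrium is a $\Sigma^2_1$ sentence computable from the game. This proves part 1.

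For part 2, the sentence $\psi$ is the conjunction of the universal defining sentences with a sentence $\exists x_1\forall x_2\exists x_3\,\chi$, where all quantifiers in $\chi$ are restricted to $\mathrm{Nat}$. Suppose that it is satisfiable. Interpret the predicates by the Borel sets described above, and let $x_1^*$ be a witness for $x_1$. Consider the solution constructed in Lemma 1.

Every subformula of $\chi$ has a Borel truth set, since its quantifiers range over a countable set. A subformula of a defining sentence is either quantifier-free or true everywhere. The only truth sets that may fail to be Borel are therefore those of $\exists x_3\,\chi$ and $\forall x_2\exists x_3\,\chi$. Replace both by $\{x:x_1=x_1^*\}$. All clauses remain satisfied, and the solution is now Borel. Apply Lemma 2. □

The statement that some subset of $\mathbb N$ lies outside Gödel's constructible universe is $\Sigma^1_3$. It is independent of ZFC, if ZFC is consistent [15]. By part 2, the same is true of the existence of a *Borel* equilibrium in a particular rational polyhedral game.

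Part 1 also applies to the statement that a given Turing machine halts. So no algorithm can distinguish the games with an equilibrium from those without a $1/256$-equilibrium.

## 6. Robust games with uninformative signals

The preceding sections rule out a general existence theorem on the given type space. We now show that the obstruction can always be removed, up to an arbitrarily small error, without changing what the players believe.

### 6.1. Extension of the model

**Definition 4.** A *signal structure* for a robust game $\Gamma$ consists of sets $M_1,\dots,M_N$ and a set $W\subseteq T\times M$, where $M=\prod_iM_i$. It is *uninformative* if:

- **(U1)** every $\theta\in T$ occurs in $W$;
- **(U2)** whenever $(\theta,m)\in W$ and $\theta'\in T_i(\theta_i)$, there is $m'$ with $m'_i=m_i$ and $(\theta',m')\in W$.

The robust game $\Gamma^W$ has as types the pairs $(\theta_i,m_i)$ occurring in $W$, and has the prior set
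$$\{(P,(\theta,m)):(P,\theta)\in V,\ (\theta,m)\in W\}.$$

By (U2), the type $(\theta_i,m_i)$ considers possible exactly the same pairs $(P,\theta)$ as the type $\theta_i$. Since this holds for every type of every player, beliefs of all orders about the payoffs are unchanged. Without (U2), existence would be trivial, because the signals could announce $\theta$.

An equilibrium of $\Gamma^W$ is a distribution-free counterpart of a belief-invariant correlated equilibrium [8, 17]. In Bayesian games, it is known that types with identical belief hierarchies can support different behavior [5].

### 6.2. Existence of equilibria

We use two standard results.

- *Dickson's lemma.* Every subset of a finite product of well-ordered sets has finitely many minimal elements in the componentwise order, and each of its elements lies above one of them.
- *The Fan–Glicksberg theorem* [6, 9]. A correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself, with closed graph and nonempty convex values, has a fixed point.

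The idea of applying Dickson's lemma to ordinal ranks is adapted from Kozen's finite model theorem for the $\mu$-calculus [16].

**Theorem 4 (Existence with Uninformative Signals).** *Let $\Gamma$ be a robust game with finitely many players and actions, payoffs in $[0,1]$, and arbitrary type spaces. For every $\varepsilon>0$, there is an uninformative signal structure $W$ such that $\Gamma^W$ has an $\varepsilon$-equilibrium. The signal sets are finite, and depend only on $\varepsilon$ and on the numbers of players and actions.*

By rescaling, the existence statement holds for any bounded payoffs.

*Proof.* Each $f_i(\theta;\cdot)$ is concave in player $i$'s strategy. It changes by at most $\eta$ when one player's strategy moves by $\eta$ in total variation distance.

Take $\eta=\varepsilon/(2N+1)$, and let $E_i$ be a finite $\eta$-dense subset of $S_i$. A signal for player $i$ is a pair $m_i=(x^i,r_i)$. Here $x^i\in E_i$ is a recommended strategy, and $r_i$ is a promised payoff, chosen among the multiples of $\eta$ in $[-N\eta,1]$.

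*Step 1: Elimination.* Let
$$W_0=\{(\theta,m)\in T\times M: f_i(\theta;x)\ge r_i\text{ for all }i\}.$$
Say that a set $W'\subseteq W_0$ *supports* the pair $(\theta_i,m_i)$ if:

- **(S1)** for every $\theta'\in T_i(\theta_i)$, there is $(\theta',m')\in W'$ with $m'_i=m_i$;
- **(S2)** for every $y\in E_i$, there is $(\theta',m')\in W'$ with $\theta'_i=\theta_i$, $m'_i=m_i$ and
$$f_i(\theta';x'^{-i},y)\le r_i+2N\eta.$$

Let $W_{\alpha+1}$ consist of those $(\theta,m)\in W_\alpha$ for which $W_\alpha$ supports $(\theta_i,m_i)$ for every $i$. At limit ordinals, take intersections. This decreasing sequence stabilizes at some ordinal $\kappa$. Put $W=W_\kappa$.

Every pair occurring in $W$ is supported by $W$, so (U2) holds. Suppose that every type follows his recommendation. The type $(\theta_i,m_i)$ then obtains at least $r_i$, because $W\subseteq W_0$. By (S2) and the density of $E_i$, no deviation yields more than $r_i+(2N+1)\eta=r_i+\varepsilon$. It remains to prove (U1).

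*Step 2: Finitely many representatives.* Let $\rho(\theta,m)$ be the least $\alpha$ with $(\theta,m)\notin W_\alpha$, or $\kappa+1$ if there is none. For $\alpha\le\kappa$, we have $(\theta,m)\in W_\alpha$ exactly when $\rho(\theta,m)>\alpha$.

Since $M$ is finite, Dickson's lemma applies to the vectors $(\rho(\theta,m))_{m\in M}$. For each type $\theta_i$, it gives a finite set $T_i^*(\theta_i)\subseteq T_i(\theta_i)$ with the following property. For every $\theta'\in T_i(\theta_i)$ there is $\theta^*\in T^*_i(\theta_i)$ such that

$$
\rho(\theta^*,m)\le\rho(\theta',m)\qquad\text{for all }m\in M. \tag{4}
$$

*Step 3: An auxiliary game.* Fix $\theta^0\in T$. We build a tree of *agents* and *meetings*. Each meeting $e$ is labeled by a profile $\theta(e)\in T$ and contains $N$ agents. The $i$th of them is a copy of the type $\theta_i(e)$.

Start with one meeting, labeled $\theta^0$, and $N$ new agents. Whenever a new agent is created, say a copy of $\theta_i$, create one further meeting for each profile in $T^*_i(\theta_i)$. That meeting contains this agent and $N-1$ new agents. Every agent belongs to finitely many meetings.

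An agent who is a copy of a type of player $i$ chooses a point of $S_i$. His payoff is the minimum, over his meetings $e$, of $f_i(\theta(e);\cdot)$ evaluated at the choices of the agents in $e$. This payoff is concave in his own choice. It is continuous in the product topology, since it involves finitely many agents. By the Fan–Glicksberg theorem, the auxiliary game has an exact equilibrium.

Consider an agent with equilibrium payoff $v$. Give him the signal $(x^i,r_i)$, where $x^i\in E_i$ is within $\eta$ of his equilibrium strategy, and $r_i$ is the largest multiple of $\eta$ that does not exceed $v-N\eta$. Each meeting $e$ thereby receives a signal profile $m(e)$. Rounding all $N$ strategies changes payoffs by at most $N\eta$, so
$$(\theta(e),m(e))\in W_0\qquad\text{for every meeting }e.$$

Moreover, let $y\in E_i$. The agent cannot profit by deviating to $y$, so in one of his meetings $e$ the strategy $y$ pays at most $v$. After the other agents' strategies are rounded to $x^{-i}(e)$, we have

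$$
f_i(\theta(e);x^{-i}(e),y)\le v+(N-1)\eta\le r_i+2N\eta. \tag{5}
$$

*Step 4: The meetings survive.* We show by induction on $\alpha\le\kapp$ that $(\theta(e),m(e))\in W_\alpha$ for all meetings $e$ simultaneously. The case $\alpha=0$ was proved above, and limit stages are immediate.

Assume the claim for $\alpha<\kappa$. Consider an agent who is a copy of $\theta_i$ and has signal $m_i$. By (5), the pair $(\theta_i,m_i)$ satisfies (S2) in $W_\alpha$.

For (S1), let $\theta'\in T_i(\theta_i)$, and choose $\theta^*$ as in (4). The agent belongs to a meeting $e$ labeled $\theta^*$. By (4) and the induction hypothesis,
$$\rho(\theta',m(e))\ge\rho(\theta^*,m(e))>\alpha.$$
So $(\theta',m(e))\in W_\alpha$, and $m_i(e)=m_i$.

Thus $W_\alpha$ supports the pair of every agent, which proves the claim for $\alpha+1$. In particular, $\theta^0$ occurs in $W$. Since $\theta^0$ was arbitrary, (U1) holds. □

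We next remove the error for a class that contains all polyhedral games.

**Definition 5.** A robust game is *regular* if the $\Theta_i$ are compact metric spaces, $T$ is closed, each map $\theta_i\mapsto T_i(\theta_i)$ is continuous in the Hausdorff metric, and each $f_i$ is continuous on $T\times S$.

The nonempty fibers of a linear map on a polytope vary continuously in the Hausdorff metric [26]. Applying this fact to $T$ and to $V$ shows that polyhedral games are regular.

**Theorem 5 (Exact Equilibria in Regular Games).** *Every regular robust game $\Gamma$, and in particular every polyhedral one, has an uninformative signal structure $W$, with possibly infinite signal sets, such that $\Gamma^W$ has an exact equilibrium.*

*Proof.* Rescale the payoffs to $[0,1]$. For each $k\ge1$, Theorem 4 gives a structure $W^k$ and a $1/k$-equilibrium $\sigma_k$. Fix a nonprincipal ultrafilter on the positive integers, and take all limits along it.

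To every sequence $(\theta^k,m^k)\in W^k$, $k\ge1$, associate the profile $\theta=\lim\theta^k\in T$ and the signals $\mu_i=(\theta^k_i,m^k_i)_{k\ge1}$. Let $W$ be the set of all pairs $(\theta,\mu)$ obtained in this way. Define
$$\sigma^i(\theta_i,\mu_i)=\lim\sigma_k^i(\theta_i^k,m_i^k).$$

Sequences with $\theta^k$ constant give (U1). For (U2), let $\theta'\in T_i(\theta_i)$, and let $\theta'^k$ be a point of $T_i(\theta_i^k)$ nearest to $\theta'$. By regularity, $\lim\theta'^k=\theta'$. Property (U2) of $W^k$ supplies $m'^k$ with $(\theta'^k,m'^k)\in W^k$ and $m'^k_i=m_i^k$. The resulting element of $W$ has type profile $\theta'$ and gives player $i$ the signal $\mu_i$.

Now fix a type $(\theta_i,\mu_i)$. Let $\tau(y)$ be his worst-case payoff from $y$ against $\sigma$. Let $\tau^k(y)$ be that of $(\theta_i^k,m_i^k)$ against $\sigma_k$.

The profiles that $(\theta_i,\mu_i)$ considers possible arise from exactly those sequences whose $k$th term is considered possible by $(\theta^k_i,m^k_i)$, for every $k$. Continuity of $f_i$ gives $\tau(y)\ge\lim\tau^k(y)$. Choosing the $k$th term to come within $1/k$ of the infimum $\tau^k(y)$ gives the reverse inequality. Hence $\tau(y)=\lim\tau^k(y)$ for all $y$.

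The functions $\tau^k$ are all $1$-Lipschitz, so
$$
\tau(y)\le\lim\Big[\tau^k\big(\sigma^i_k(\theta^k_i,m^k_i)\big)+\tfrac1k\Big]
=\tau\big(\sigma^i(\theta_i,\mu_i)\big).
$$
Thus $\sigma$ is an equilibrium. □

*Remark.* Some assumption is needed for exactness. Let player 1 have a single type, and let player 2 have types $j=1,2,\dots$. Action $0$ pays $0$. Writing $y_1,y_2$ for the actions, let action $1$ pay $y_2-\frac12$ to player 1, and $1/j-y_1$ to type $j$.

Consider an exact equilibrium with any uninformative signals. Suppose that some extended type of player 1 plays $y>0$. By (U2), he considers possible an extended type with $j>1/y$. That type considers him possible in return, and so plays $0$. The first type then has negative gain, a contradiction. Hence player 1 always plays $0$. But then player 2 always plays $1$, and player 1 has positive gain. So no exact equilibrium exists.

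### 6.3. Computation of equilibria

For finite type spaces, Step 1 of the proof of Theorem 4 is an algorithm. It requires no fixed point computation.

**Corollary 1.** *Fix the numbers of players and actions. Suppose that payoffs lie in $[0,1]$, that $T$ is given as a finite list, and that each set $\{P:(P,\theta)\in V\}$ is a polytope given by rational inequalities. Then an uninformative signal structure $W$ and an $\varepsilon$-equilibrium of $\Gamma^W$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. Take the $E_i$ to be rational grids, so that $|M|$ is polynomial in $1/\varepsilon$. Each required value $f_i(\theta;x)$ is the value of a linear program. Every round of elimination takes polynomial time, and every round before the last deletes at least one of the $|T|\,|M|$ candidates. □

## 7. Conclusions

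With a continuum of types, the existence of a robust-optimization equilibrium cannot be taken for granted, and cannot be decided. For eight players with two actions each and a rational convex polytope as prior set, it can be equivalent to the continuum hypothesis. The difficulty persists for approximate equilibria, and independence from ZFC persists for Borel strategies.

The obstruction lies in the type space rather than in the beliefs that it represents. After suitable uninformative signals are added, approximate equilibria exist in every robust game with bounded payoffs, and exact equilibria exist in every polyhedral one. This includes the game of Theorem 2, whether or not CH holds.

Two questions remain. We do not know whether Theorem 1 holds with two players. Also, our encoding uses types on the boundary of the prior set, which the worst-case criterion of [1] takes fully into account. We have not studied criteria that disregard null sets of types.
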